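\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tc}{t_{\mathrm c}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\title{Minimal Geodesics, Geodesic Loops, and Injectivity Radius of\\ Real, Complex, and Quaternionic Stiefel Manifolds}
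\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a criterion for a geodesic of a real, complex or quaternionic Stiefel manifold $\St(n,p)$, $p<n$, to be a shortest curve. For the $\beta$-metrics of H\"uper et al., a geodesic is minimal as soon as a \emph{spectral} norm of its initial velocity is at most an explicit constant $\rho_\beta$. The constant is optimal for every $\beta>0$ (in the real case, provided that $2\le p\le n-2$). It follows that $\rho_\beta$ is the injectivity radius of the complex and quaternionic Stiefel manifolds for every $\beta>0$. Over all three fields, we also determine the injectivity radius when the skew-Hermitian part of the velocity is measured by an arbitrary inner product that dominates the Euclidean one. Finally, we give sharp spectral lower bounds for the geodesic loops of all $\beta$-metrics.
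\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, minimal geodesics, geodesic loops, injectivity radius, Berger sphere.

\noindent\textbf{MSC Classification:} 15B10, 15B57, 15A16, 53C22, 53C30.

\section{Introduction}

The Stiefel manifold of orthonormal $p$-frames is a standard setting for optimization and statistics with orthogonality constraints \cite{EAS}. Its geodesics are explicit for the $\beta$-metrics of H\"uper et al.\ \cite{HML}, which include the canonical metric ($\beta=\frac12$) and the Euclidean metric ($\beta=1$). A geodesic between two frames can be computed numerically \cite{ZH}, but it yields their distance only if it is \emph{minimal}. The usual test for minimality is to compare its length with the injectivity radius.

For the real Stiefel manifold, Absil and Mataigne \cite{AM} bounded this radius from above and conjectured that their bound is exact. Zimmermann and Stoye \cite{ZS} settled the case $\beta=1$. Stoye, Mataigne, Absil and Zimmermann \cite{SMAZ} then proved, for $2\le p\le n-1$, that the shortest geodesic loops have length $2\pi\min\{1,\sqrt{2\beta}\}$, and that the injectivity radius is half of this length if $\beta\in(0,\frac13]\cup[\frac23,1]$. For $\beta>1$, they state the upper bound $\pi$. Their argument combines curvature bounds with Klingenberg's theorem. Lower bounds of the same type for the complex canonical metric appear in \cite{Capel}.

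Even the exact radius has a drawback as a test: it stays bounded as $p$ grows, whereas the diameter does not \cite{MAM}. One would rather have a test that limits the speed of each direction in the frame and not the sum over all directions. Such results are known when the length itself is measured in the operator norm, see, e.g., \cite{And}. Here the length is Riemannian.

\paragraph{Contributions.}
We work over $\F\in\{\R,\C,\HH\}$ with $p<n$, and $p\ge2$ if $\F=\R$. A velocity consists of a skew-Hermitian block $A$ and a rectangular block $B$. Its squared $\beta$-norm is the trace of $G=\beta A^*A+B^*B$. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $G$, and put
\begin{equation}\label{eq:rho}
\rho_\beta\coloneqq\begin{cases}\min\{\pi\sqrt\beta,\ \tau_\beta\}&0<\beta\le1,\\ \pi/\sqrt\beta&\beta\ge1.\end{cases}
\end{equation}
Here $\tau_1\coloneqq\pi$ and, for $\beta<1$, $\tau_\beta\in(\frac\pi2,\pi)$ solves $\tau\cot\tau=-\beta/(1-\beta)$. This root is called $t^{\mathrm r}_\beta$ in \cite{AM,SMAZ}.

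Our first contribution is that, for every $\beta>0$, a geodesic with $\sigma_1\le\rho_\beta$ is minimal (Theorem~\ref{thm:spectral}). For $n\ge2p$, this covers geodesics of length up to $\sqrt p\,\rho_\beta$. The constant is optimal over $\C$ and $\HH$, and over $\R$ if $p\le n-2$. As a consequence, the complex and quaternionic Stiefel manifolds have injectivity radius exactly $\rho_\beta$ for every $\beta>0$ (Corollary~\ref{cor:inj}). Both results come from a matrix inequality (Theorem~\ref{thm:criterion}) that compares the Stiefel manifold with a three-dimensional Berger sphere. Its proof estimates the energy of all competing curves directly and uses no curvature bounds.

Second, we leave the one-parameter family and replace $\beta\|A\|_\Fr^2$ by an arbitrary positive definite quadratic form $\langle A,\I A\rangle$. If $\I\succeq\Id$, then over all three fields the injectivity radius equals
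\[
\frac{\pi}{\max\{1,\mu\}},\qquad \mu\coloneqq\max\{\|\I A\|_2\mid\langle A,\I A\rangle=1\}.
\]
For all other $\I$, we obtain two-sided bounds (Theorem~\ref{thm:general}).

Third, we show that every nontrivial geodesic loop of a $\beta$-metric has $\sigma_1\ge2\pi\min\{1,\sqrt\beta\}$ and, over $\R$, also $\sigma_1^2+\sigma_2^2\ge4\pi^2\min\{1,2\beta\}$ (Theorem~\ref{thm:loops}). This implies the loop theorem of \cite{SMAZ} and gives the length of the shortest loops over $\C$ and $\HH$.

For $\F=\R$ and $\beta<1$, our spectral ball complements the injectivity balls of \cite{SMAZ} but does not contain them. In particular, we do not determine the real injectivity radius for $\beta\in(\frac13,\frac23)$.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} describes the metrics and their geodesics. Section~\ref{sec:loops} treats geodesic loops. Section~\ref{sec:minimal}, which is independent of it, proves the minimality criterion. Section~\ref{sec:inj} draws the consequences for the injectivity radius.

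\section{Preliminaries on the Stiefel manifold}\label{sec:prelim}

\subsection{The Stiefel manifold}

Matrices over $\F$ carry the real inner product $\langle X,Y\rangle=\mathrm{Re}\,\tr(X^*Y)$, the associated norm $\|\cdot\|_\Fr$, and the spectral norm $\|\cdot\|_2$. Over $\HH$ as well, $\mathrm{Re}\,\tr$ is cyclic and Hermitian matrices are unitarily diagonalizable. Let $\Skew(p)=\{A\in\F^{p\times p}\mid A^*=-A\}$. For $M\in\Skew(p)$, the matrix $|M|\coloneqq(M^*M)^{1/2}$ is a real polynomial in $M^2$. Hence all real functions of $|M|$ commute with $M$.

The Stiefel manifold is
\[
\St(n,p)=\St(n,p;\F)\coloneqq\{U\in\F^{n\times p}\mid U^*U=I_p\}.
\]
Its tangent vectors at $U$ are the matrices $\Delta$ with $A\coloneqq U^*\Delta\in\Skew(p)$. Our standing assumption is $1\le p\le n-1$, with $p\ge2$ if $\F=\R$. The case $n=p$ occurs only in auxiliary arguments.

An \emph{inertia operator} is a self-adjoint, positive definite, real-linear map $\I\colon\Skew(p)\to\Skew(p)$. It defines the Riemannian metric
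\[
\|\Delta\|_\I^2\coloneqq\langle A,\I A\rangle+\|(I_n-UU^*)\Delta\|_\Fr^2,
\]
and we write $\St_\I(n,p)$ for the resulting manifold. The choice $\I=\beta\,\Id$ gives the $\beta$-metric, for which we use the subscript $\beta$. Unitary matrices act isometrically and transitively from the left. It is therefore enough to study geodesics that start at $I_{n\times p}=\col{I_p}{0}$, with velocity $\Delta=\col AB$. For the $\beta$-metric, we set
\[
G\coloneqq\beta A^*A+B^*B
\]
and denote the square roots of the eigenvalues of $G$ by $\sigma_1\ge\sigma_2\ge\dots$. Thus $\sigma_1^2\le\tr\,G=\|\Delta\|_\beta^2$.

\subsection{Geodesics and the injectivity radius}

Curves are piecewise smooth and defined on $[0,1]$ unless stated otherwise. A geodesic is minimal if and only if it minimizes the energy $\E_\I(c)=\int_0^1\|\dot c\|_\I^2\dd t$ among curves with the same endpoints. The \emph{cut time} $\tc(\Delta)$ is the supremum of all $t$ such that the geodesic $s\mapsto\Exp(s\Delta)$ is minimal on $[0,t]$. So this geodesic is minimal on $[0,1]$ exactly when $\tc(\Delta)\ge1$. We use the following facts \cite[Chap.~III, Sect.~4]{SakaiBook}.
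\begin{enumerate}
\item[(C1)] The cut time is continuous on nonzero vectors and homogeneous of degree $-1$. Its minimum over the unit vectors is the injectivity radius.
\item[(C2)] We have $\tc(\Delta)\le t$ if $t\Delta$ is a critical point of $\Exp$, or if a second geodesic of the same length joins $I_{n\times p}$ to $\Exp(t\Delta)$.
\item[(C3)] On the open set $\{\tc>1\}$, the map $\Exp$ is a diffeomorphism onto its image, and each geodesic is the only minimal one between its endpoints.
\end{enumerate}

It is convenient to label geodesics by $B$ and the \emph{momentum} $M\coloneqq\I A$. Put
\begin{equation}\label{eq:V}
V(t)\coloneqq\exp\left(t\begin{bmatrix}2M&-B^*\\B&0\end{bmatrix}\right)I_{n\times p}\,e^{-tM}.
\end{equation}
Differentiation gives
\begin{equation}\label{eq:Vode}
V^*\dot V=M,\qquad \ddot V=-VS(t),\qquad S(t)\coloneqq e^{tM}(M^*M+B^*B)e^{-tM}.
\end{equation}
As $S(t)$ is Hermitian, $\ddot V$ is normal to $\St(n,p)$. Hence $V$ is the Euclidean geodesic with velocity $\col MB$, cf.\ \cite{EAS}. Define unitary matrices $k(t)$ by
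\begin{equation}\label{eq:k}
k^*\dot k=(\I^{-1}-\Id)(k^*Mk),\qquad k(0)=I_p,
\end{equation}
and let $\gamma_\I\coloneqq Vk$. For $\I=\beta\,\Id$, we get
\begin{equation}\label{eq:gammabeta}
\gamma_\beta(t)=V(t)\,e^{t\eta M},\qquad\eta\coloneqq\frac1\beta-1.
\end{equation}
Part (a) of the next lemma is the familiar factorization of geodesics on principal bundles, cf.\ \cite[Chap.~11]{Mont}. Part (b) says that, for fixed $(M,B)$, enlarging the metric preserves minimality.

\begin{lemma}\label{lem:compare}
Fix $M\in\Skew(p)$, $B\in\F^{(n-p)\times p}$ and an inertia operator $\I$.
\begin{enumerate}
\item[(a)] The curve $\gamma_\I$ is the geodesic of $\St_\I(n,p)$ with initial velocity $\col{\I^{-1}M}{B}$.
\item[(b)] If $\I\succeq\beta\,\Id$ and $\gamma_\beta$ is minimal in $\St_\beta(n,p)$, then $\gamma_\I$ is minimal in $\St_\I(n,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta>0$ be arbitrary and put $M_t=k^*Mk$, $A_t=\I^{-1}M_t$ and $h=e^{-t\eta M}k$. Then
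\[
\gamma_\I=\gamma_\beta h,\qquad\gamma_\I^*\dot\gamma_\I=A_t,\qquad h^*\dot h=A_t-M_t/\beta.
\]
If $c$ has the endpoints of $\gamma_\I$, then $y\coloneqq ch^*$ has the endpoints of $\gamma_\beta$. With $D\coloneqq c^*\dot c-A_t$, we have $h^*(y^*\dot y)h=D+M_t/\beta$ and $(I_n-cc^*)\dot c=(I_n-yy^*)\dot y\,h$. Therefore
\[
\|\dot c\|_\I^2-\|\dot y\|_\beta^2=\langle D,(\I-\beta\,\Id)D\rangle+\langle A_t,M_t\rangle-\|M\|_\Fr^2/\beta.
\]
The last two terms do not depend on $c$, and $D=0$ for $c=\gamma_\I$. Integrating, we obtain
\begin{equation}\label{eq:identity}
\E_\I(c)-\E_\I(\gamma_\I)=\E_\beta(y)-\E_\beta(\gamma_\beta)+\int_0^1\langle D,(\I-\beta\,\Id)D\rangle\dd t.
\end{equation}
Take $\beta=1$. The curve $\gamma_1=V$ is a critical point of $\E_1$, and the integral is of second order along every variation of $\gamma_\I$. So $\gamma_\I$ is a critical point of $\E_\I$. The same holds on every time interval, which proves (a). Part (b) is immediate from \eqref{eq:identity}.
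\end{proof}

Setting $M=\beta A$ in \eqref{eq:gammabeta} recovers the known formula \cite{HML,ZH}
\begin{equation}\label{eq:betageo}
\Exp(t\Delta)=e^{tX}I_{n\times p}\,e^{t(1-2\beta)A},\qquad X\coloneqq\begin{bmatrix}2\beta A&-B^*\\B&0\end{bmatrix}.
\end{equation}

\section{Spectral bounds for geodesic loops}\label{sec:loops}

In this section, the metric is the $\beta$-metric and $\gamma(t)=\Exp(t\Delta)$ is a nontrivial loop, i.e., $\Delta\neq0$ and $\gamma(1)=I_{n\times p}$. We borrow two ideas: estimating $\ddot\gamma$ \cite{ZS,SMAZ}, and splitting the loop along the eigenspaces of $e^X$ \cite[Sect.~5]{SMAZ}.

\subsection{The structure of geodesic loops}

We regard real matrices as complex ones, and we replace quaternions by their complex $2\times2$ representations. This preserves \eqref{eq:betageo} and $\sigma_1$, so we may work over $\C$.

By \eqref{eq:betageo}, the unitary matrix $e^X$ is block diagonal with upper block $e^{(2\beta-1)A}$. Each of its eigenspaces is thus the sum of a subspace of $\C^p$ and a subspace of $\C^{n-p}$, and it is invariant under $X$. The restriction of $X$ to such an eigenspace again has the form \eqref{eq:betageo}. We call it a \emph{piece}, and we keep the letters $X,A,B,G$ for the restricted matrices. The original $G$ is the direct sum of those of the pieces. At least one piece is \emph{nontrivial}, i.e., has $X\ne0$, and the upper block of a nontrivial piece has positive size. On a piece,
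\begin{equation}\label{eq:piece}
e^X=e^{i\varphi}I\qquad\text{and}\qquad e^{(2\beta-1)A}=e^{i\varphi}I
\end{equation}
for some $\varphi\in\R$.

\begin{lemma}\label{lem:gap}
On a nontrivial piece, suppose that $x\coloneqq\|X\|_2$ is an eigenvalue of $-iX$ and that $a\ge0$ is an eigenvalue of $-iA$. Then $d\coloneqq x-2\beta a$ satisfies $d\ge0$ and $d+a\ge2\pi$.
\end{lemma}

\begin{proof}
We have $2\beta\|A\|_2\le\|X\|_2$, so $d\ge0$. The number $d+a=x-(2\beta-1)a$ is positive because $x>0$, and it lies in $2\pi\mathbb Z$ by \eqref{eq:piece}.
\end{proof}

\begin{lemma}\label{lem:piece}
On every nontrivial piece, $\|G\|_2\ge4\pi^2\min\{1,\beta\}$.
\end{lemma}

\begin{proof}
\emph{Case $\beta\le1$.} Let $\gamma$ be the curve \eqref{eq:betageo} of the piece. Up to the unitary factors $e^{tX}$ and $e^{t(1-2\beta)A}$, its first two derivatives are
\[
\begin{bmatrix}A\\B\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-P-R\\2(1-\beta)BA\end{bmatrix},\qquad P\coloneqq A^*A,\quad R\coloneqq B^*B.
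\]
By \eqref{eq:piece}, $\gamma(1)=\gamma(0)$ and $\dot\gamma(1)=\dot\gamma(0)$. Wirtinger's inequality for $\dot\gamma$ gives
\[
4\pi^2\,\tr(P+R)\le\tr P^2+\bigl(2+4(1-\beta)^2\bigr)\tr(PR)+\tr R^2.
\]
Since $4\beta(1-\beta)\le1$, we have $2+4(1-\beta)^2\le1+1/\beta$. Moreover, $\tr(PR)\ge0$. The right-hand side is therefore at most
\[
\beta^{-1}\tr\bigl((\beta P+R)(P+R)\bigr)\le\beta^{-1}\|G\|_2\,\tr(P+R).
\]

\emph{Case $\beta\ge1$.} After conjugating all entries if necessary, $x=\|X\|_2$ is an eigenvalue of $-iX$. Let $\col uv$ be an eigenvector and put $\widehat A=-iA$. Then $v=-iBu/x$, so we may normalize $\|u\|=1$, and
\[
B^*Bu=x^2u-2\beta x\widehat Au.
\]
As $\|B\|_2\le x$, it follows that $u^*\widehat Au\ge0$. So $\widehat A$ has a nonnegative eigenvalue, and Lemma~\ref{lem:gap} gives $x\ge2\pi$. Furthermore, $u^*Gu=u^*q(\widehat A)u$ with $q(a)=x^2-2\beta xa+\beta a^2$. For an eigenvalue $a<0$ of $\widehat A$, we have $q(a)\ge x^2\ge4\pi^2$. For an eigenvalue $a\ge0$, Lemma~\ref{lem:gap} gives
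\[
q(a)=d^2+2\beta ad+\beta a^2\ge(d+a)^2\ge4\pi^2.
\]
Hence $u^*Gu\ge4\pi^2$.
\end{proof}

\subsection{The shortest geodesic loops}

\begin{theorem}\label{thm:loops}
Let $\beta>0$. The velocity of every nontrivial geodesic loop in $\St_\beta(n,p;\F)$ satisfies
\[
\sigma_1\ge2\pi\min\{1,\sqrt\beta\},\qquad\text{and, if $\F=\R$, also}\qquad\sigma_1^2+\sigma_2^2\ge4\pi^2\min\{1,2\beta\}.
\]
Both bounds are attained. The shortest loops have length $2\pi\min\{1,\sqrt\beta\}$ if $\F\in\{\C,\HH\}$, and $2\pi\min\{1,\sqrt{2\beta}\}$ if $\F=\R$.
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem:piece}. For the second, let $\F=\R$. We may assume $\beta<1$. The pieces for $e^{i\varphi}$ and $e^{-i\varphi}$ are complex conjugates. If a nontrivial piece has $e^{i\varphi}\neq\pm1$, then Lemma~\ref{lem:piece} provides two eigenvalues of $G$ that are at least $4\pi^2\beta$, and we are done. Otherwise, we restrict to a nontrivial piece with $e^X=\pm I$. This piece is real. If its upper block has size one, we read $\sigma_2$ as $0$.

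\emph{Case $\beta\ge\frac12$.} Lemma~\ref{lem:gap} applies with $a=\|A\|_2$. Choose orthonormal real vectors $\xi,\zeta$ with $\zeta^\top X\xi=x$. Let $\Pi$ be the orthogonal projector onto the span of their upper blocks, so that $\mathrm{rank}\,\Pi\le2$. Multiplying $X$ on both sides by $\mathrm{diag}(\Pi,I)$ gives a real skew-symmetric matrix of spectral norm at least $x$. Its squared Frobenius norm is thus at least $2x^2$, that is,
\[
x^2\le2\beta^2\|\Pi A\Pi\|_\Fr^2+\|B\Pi\|_\Fr^2\le\tr(\Pi G\Pi)+\beta(2\beta-1)\|\Pi A\Pi\|_\Fr^2.
\]
Now $\tr(\Pi G\Pi)\le\sigma_1^2+\sigma_2^2$ and $\|\Pi A\Pi\|_\Fr^2\le2a^2$. With $x=d+2\beta a$, we get
\[
\sigma_1^2+\sigma_2^2\ge d^2+4\beta ad+2\beta a^2\ge(d+a)^2\ge4\pi^2.
\]

\emph{Case $\beta<\frac12$, $e^X=I$.} If $A=0$, then $\sigma_1=\|X\|_2\ge2\pi$. Otherwise \eqref{eq:piece} gives $\|A\|_2\ge2\pi$. This singular value is at least double, so $\sigma_2^2\ge4\pi^2\beta$.

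\emph{Case $\beta<\frac12$, $e^X=-I$.} By \eqref{eq:piece}, $A^\top A\succeq\pi^2(1-2\beta)^{-2}I$ and $X^\top X\succeq\pi^2I$. In particular, $A$ is invertible and has size at least two, so it suffices to show $G\succeq4\pi^2\beta I$. For $\beta\ge\frac14$, this follows from $G\succeq\beta A^\top A$. For $\beta<\frac14$, it follows from $G\succeq4\beta^2A^\top A+B^\top B\succeq\pi^2I$, where the middle matrix is the upper block of $X^\top X$.

The squared length of the loop is $\sum_j\sigma_j^2$. Equality in all claims is realized by the loop with $A=0$, $B=2\pi e_1e_1^*$, or by the loop with $B=0$, $A=2\pi J$, cf.\ \cite[Sect.~6]{AM}. Here $J=e_2e_1^\top-e_1e_2^\top$ over $\R$, and $J=ie_1e_1^*$ over $\C$ and $\HH$.
\end{proof}

\section{A criterion for minimal geodesics}\label{sec:minimal}

Let $f(\omega)\coloneqq\omega\cot\omega$, with $f(0)=1$. It maps $[0,\pi)$ decreasingly onto $(-\infty,1]$.

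\subsection{The Euclidean energy}

The following lemma is a form of the classical sufficiency argument with Lagrange multipliers and Jacobi's condition. Since the constraint is quadratic, the argument is global. It matters below that the endpoint may move by an arbitrary unitary factor $Q$.

\begin{lemma}\label{lem:energy}
Let $m\ge p$. Let $V$ be a curve in $\St(m,p)$ with $\ddot V=-VS(t)$, where $S(t)$ is Hermitian. Suppose that $S(t)\preceq\Omega^2$ for a constant Hermitian matrix $\Omega\succeq0$ with $\|\Omega\|_2<\pi$. If $Y$ is a curve in $\St(m,p)$ with $Y(0)=V(0)$ and $Y(1)=V(1)Q$, then
\[
\E_1(Y)-\E_1(V)\ge2\bigl\langle V(1)^*\dot V(1),\,Q-I_p\bigr\rangle+\bigl\langle(Q-I_p)f(\Omega),\,Q-I_p\bigr\rangle.
\]
\end{lemma}

\begin{proof}
Put $W=Y-V$. The constraints give $V^*W+W^*V=-W^*W$, hence $2\langle VS,W\rangle=-\langle WS,W\rangle$. Integrating by parts,
\begin{align*}
\E_1(Y)-\E_1(V)&=2\langle\dot V(1),W(1)\rangle+\int_0^1\bigl(\|\dot W\|_\Fr^2-\langle WS,W\rangle\bigr)\dd t\\
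&\ge2\langle\dot V(1),W(1)\rangle+\int_0^1\bigl(\|\dot W\|_\Fr^2-\|W\Omega\|_\Fr^2\bigr)\dd t.
\end{align*}
For $\omega\in[0,\pi)$, the function $r(t)=f(\omega t)/t$ solves $\dot r=-r^2-\omega^2$ on $(0,1]$. So every vector-valued curve $w$ with $w(0)=0$ satisfies
\[
\int_0^1\bigl(\|\dot w\|^2-\omega^2\|w\|^2\bigr)\dd t=\int_0^1\|\dot w-rw\|^2\dd t+f(\omega)\|w(1)\|^2.
\]
Apply this to $w=Wu_j$, where the $u_j$ form an orthonormal eigenbasis of $\Omega$. It shows that the last integral in the estimate for $\E_1(Y)-\E_1(V)$ is at least $\langle W(1)f(\Omega),W(1)\rangle$. It remains to insert $W(1)=V(1)(Q-I_p)$.
\end{proof}

\subsection{The criterion}

For $\beta\in(0,1]$, we define a function $\omega_\beta$ on $[0,\pi\beta]$. Let $\omega_1\equiv\pi$. For $\beta<1$, let $\omega_\beta(a)\in[0,\pi)$ be the solution of
\begin{equation}\label{eq:omega}
f(\omega)+\eta^{-1}f(\eta a)=0,\qquad\eta=\frac1\beta-1.
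\end{equation}
As $a$ runs through $[0,\pi\beta]$, the term $-\eta^{-1}f(\eta a)$ increases from $-1/\eta=f(\tau_\beta)$ to $f(\pi\beta)$. Hence $\omega_\beta$ is well defined and continuous, and it decreases from $\omega_\beta(0)=\tau_\beta$ to $\omega_\beta(\pi\beta)=\pi\beta$.

\begin{theorem}\label{thm:criterion}
Let $\beta\in(0,1]$ and $\I\succeq\beta\,\Id$. Let $\Delta=\col AB$ and $M=\I A$. If
\begin{equation}\label{eq:criterion}
\|M\|_2\le\pi\beta\qquad\text{and}\qquad M^*M+B^*B\preceq\omega_\beta(|M|)^2,
\end{equation}
then the geodesic $t\mapsto\Exp(t\Delta)$ of $\St_\I(n,p;\F)$ is minimal on $[0,1]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare}, we may assume $\I=\beta\,\Id$. It suffices to prove minimality for the velocity $T\Delta$ with $0<T<1$. Let $V$ and $\gamma_\beta$ be the curves \eqref{eq:V} and \eqref{eq:gammabeta} for the data $(TM,TB)$. Put $\Omega=T\omega_\beta(|M|)$. Then $\|\Omega\|_2<\pi$. Since $\Omega$ commutes with $M$, \eqref{eq:Vode} and \eqref{eq:criterion} give $S(t)\preceq\Omega^2$ for all $t$.

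If $\beta=1$, then $\gamma_\beta=V$, and Lemma~\ref{lem:energy} with $Q=I_p$ concludes the proof.

Let $\beta<1$, and let $c$ be a curve with the endpoints of $\gamma_\beta$. We split its energy as in Cheeger's construction of deformed metrics \cite{Cheeger}. Define unitary matrices $Z(t)$ by
\[
\dot Z=-(1-\beta)(c^*\dot c)Z,\qquad Z(0)=I_p,
\]
and put $Y=cZ$. Then $Y^*\dot Y=\beta Z^*(c^*\dot c)Z$ and $(I_n-YY^*)\dot Y=(I_n-cc^*)\dot c\,Z$. Since $\beta^2+\eta^{-1}(1-\beta)^2=\beta$, it follows that
\begin{equation}\label{eq:split}
\E_\beta(c)=\E_1(Y)+\eta^{-1}\E_1(Z).
\end{equation}
For $c=\gamma_\beta$, this construction returns $Z_0(t)=e^{-t\eta TM}$ and $Y=V$. Put $Q=Z_0(1)^*Z(1)$. Because $c(1)=V(1)Z_0(1)^*$, both curves miss their reference endpoints by the same factor:
\[
Y(1)=V(1)Q,\qquad Z(1)=Z_0(1)Q.
\]
We have $V^*\dot V=TM$. The curve $Z_0$ in $\St(p,p)$ satisfies $Z_0^*\dot Z_0=-\eta TM$ and $\ddot Z_0=-Z_0(\eta T|M|)^2$, where $\|\eta TM\|_2<\pi$. Lemma~\ref{lem:energy} therefore gives
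\begin{align*}
\E_1(Y)-\E_1(V)&\ge2\langle TM,Q-I_p\rangle+\langle(Q-I_p)f(\Omega),Q-I_p\rangle,\\
\E_1(Z)-\E_1(Z_0)&\ge-2\eta\langle TM,Q-I_p\rangle+\langle(Q-I_p)f(\eta T|M|),Q-I_p\rangle.
\end{align*}
When these are combined according to \eqref{eq:split}, the linear terms cancel:
\[
\E_\beta(c)-\E_\beta(\gamma_\beta)\ge\bigl\langle(Q-I_p)K,\,Q-I_p\bigr\rangle,\qquad K\coloneqq f(\Omega)+\eta^{-1}f(\eta T|M|).
\]
The Hermitian matrix $K$ has the eigenvalues $f(T\omega_\beta(a))+\eta^{-1}f(\eta Ta)$, where $a$ runs through the eigenvalues of $|M|$. They are positive by \eqref{eq:omega}, since $f$ is decreasing. Hence $\E_\beta(c)\ge\E_\beta(\gamma_\beta)$.
\end{proof}

The following special case is easier to apply.

\begin{corollary}\label{cor:ellipsoid}
Let $\beta\in(0,1]$, $\I\succeq\beta\,\Id$ and $M=\I A$. Then $\tc(\Delta)\ge1$ whenever
\begin{equation}\label{eq:ellipsoid}
\frac{M^*M}{\pi^2\beta^2}+\frac{B^*B}{\tau_\beta^2}\preceq I_p.
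\end{equation}
\end{corollary}

\begin{proof}
For $\beta=1$, this is \eqref{eq:criterion}. Let $\beta<1$. The function
\[
y\mapsto f(\sqrt y)=1-\sum_{j\ge1}\frac{2y}{j^2\pi^2-y}
\]
is concave on $[0,\pi^2)$. So the left-hand side of \eqref{eq:omega} is a concave function of $(a^2,\omega^2)$. It vanishes at $(0,\tau_\beta^2)$ and at $(\pi^2\beta^2,\pi^2\beta^2)$, and is thus nonnegative on the segment between these points. As it decreases in $\omega$, we get
\[
\omega_\beta(a)^2\ge a^2+\tau_\beta^2\Bigl(1-\frac{a^2}{\pi^2\beta^2}\Bigr),\qquad0\le a\le\pi\beta.
\]
Consequently, \eqref{eq:ellipsoid} implies \eqref{eq:criterion}.
\end{proof}

\subsection{Sharpness}

For $\beta>0$, put $\hat\beta\coloneqq\min\{\beta,1\}$. Theorem~\ref{thm:criterion} applies to the $\beta$-metric with $\hat\beta$ in place of $\beta$ in \eqref{eq:criterion}. The manifold $\St_\beta(2,1;\C)$ is a Berger sphere. Its cut time is known \cite{Sakai,PS}, and the next lemma restates it in our notation. We include the short proof.

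\begin{lemma}\label{lem:berger}
In $\St_\beta(2,1;\C)$, let $M=ia$ and $B=b\ge0$, where $|a|\le\pi\hat\beta$ and $\omega\coloneqq\sqrt{a^2+b^2}=\omega_{\hat\beta}(|a|)$. Then the cut time equals $1$.
\end{lemma}

\begin{proof}
It is at least $1$ by Theorem~\ref{thm:criterion}. By \eqref{eq:Vode} and \eqref{eq:gammabeta},
\[
\gamma_\beta(1)=\begin{bmatrix}\cos\omega+i\frac a\omega\sin\omega\\[2pt]\frac b\omega\sin\omega\end{bmatrix}e^{i\eta a}.
\]
If $\beta\ge1$ and $b>0$, then $\omega=\pi$, and the data $(a,-b)$ give a second geodesic with the same endpoint and length. If $\beta<1$ and $a\ne0$, then the first entry of $\gamma_\beta(1)$ has the imaginary part
\[
\frac{\sin\omega\,\sin(\eta a)}{\omega}\bigl(f(\omega)+\eta^{-1}f(\eta|a|)\bigr)=0.
\]
In this case, the data $(-a,be^{2i\eta a})$ give such a second geodesic. So the cut time is at most $1$ by (C2). The remaining cases follow by continuity (C1).
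\end{proof}

\begin{corollary}\label{cor:exact}
Let $\F=\C$, $n\ge2p$ and $\beta>0$, and suppose that $A$ commutes with $B^*B$. Then the geodesic of the $\beta$-metric with velocity $\col AB$ is minimal on $[0,1]$ if and only if $M=\beta A$ and $B$ satisfy \eqref{eq:criterion} with $\hat\beta$ in place of $\beta$.
\end{corollary}

\begin{proof}
Only necessity remains. For unitary $P_1,P_2$, the map $U\mapsto\mathrm{diag}(P_1,P_2)UP_1^*$ is an isometry that fixes $I_{n\times p}$. We may thus assume $M=\mathrm{diag}(ia_j)$ and $B=\col{\mathrm{diag}(b_j)}{0}$ with $b_j\ge0$. The frames whose $j$th column lies in $\mathrm{span}(e_j,e_{p+j})$ for every $j$ form a Riemannian product of $p$ Berger spheres. By \eqref{eq:betageo}, the geodesic lies in this product, and its $j$th factor is the geodesic with data $(a_j,b_j)$. If the condition fails, then $T(a_j,b_j)$ satisfies the hypothesis of Lemma~\ref{lem:berger} for some $j$ and some $T<1$. That factor is not minimal on $[0,1]$, and so neither is the product.
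\end{proof}

\section{Implications for the injectivity radius}\label{sec:inj}

\subsection{The $\beta$-metrics}

\begin{theorem}\label{thm:spectral}
Let $\beta>0$, and let $\rho_\beta$ be given by \eqref{eq:rho}. Every geodesic of $\St_\beta(n,p;\F)$ whose velocity satisfies
\[
\sigma_1=\|\beta A^*A+B^*B\|_2^{1/2}\le\rho_\beta
\]
is minimal on $[0,1]$. On the ball $\{\sigma_1<\rho_\beta\}$, the minimal geodesics are unique, and $\Exp$ is a diffeomorphism onto its image. The constant $\rho_\beta$ cannot be increased if $\F\in\{\C,\HH\}$, or if $\F=\R$ and $p\le n-2$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:ellipsoid} with $\hat\beta$ in place of $\beta$ and with $M=\beta A$. The left-hand side of \eqref{eq:ellipsoid} becomes
\[
\frac{A^*A}{\pi^2}+\frac{B^*B}{\tau_\beta^2}\quad(\beta\le1),\qquad\qquad\frac{\beta^2A^*A+B^*B}{\pi^2}\quad(\beta\ge1).
\]
In both cases, it is $\preceq G/\rho_\beta^2$. Hence $\tc\ge\rho_\beta/\sigma_1$, and the first two claims follow with (C3).

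For sharpness, consider Lemma~\ref{lem:berger}. The choice $(a,b)=(\pi\hat\beta,0)$ has length $\pi\hat\beta/\sqrt\beta$. For $\beta\le1$, the choice $(a,b)=(0,\tau_\beta)$ has length $\tau_\beta$. So $\St_\beta(2,1;\C)$ has a velocity with cut time $1$ and with length $\sigma_1=\rho_\beta$.

For $\F\in\{\C,\HH\}$, embed the Berger sphere by letting the first column move in the complex span of $e_1,e_{p+1}$ while the other columns stay fixed. For $\F=\R$, first replace complex numbers by their real $2\times2$ representations. This maps the Berger sphere into $\St(4,2;\R)$, which embeds in the same way into $\St(n,p;\R)$ when $2\le p\le n-2$. These maps multiply all lengths by a constant, send geodesics to geodesics by \eqref{eq:betageo}, and preserve $\sigma_1$. The image velocity therefore has $\sigma_1=\rho_\beta$ and $\tc\le1$.
\end{proof}

\begin{corollary}\label{cor:inj}
For $\F\in\{\C,\HH\}$, $1\le p\le n-1$ and every $\beta>0$,
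\[
\inj\bigl(\St_\beta(n,p;\F)\bigr)=\rho_\beta=\begin{cases}\min\{\pi\sqrt\beta,\ \tau_\beta\}&0<\beta\le1,\\\pi/\sqrt\beta&\beta\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:spectral} and $\sigma_1\le\|\Delta\|_\beta$. Over $\C$ and $\HH$, the extremal velocity in its proof has length $\rho_\beta$.
\end{proof}

For the canonical metric, $\rho_{1/2}=\tau_{1/2}\approx2.0288$. For the Euclidean metric, $\rho_1=\pi$.

\subsection{Arbitrary inertia operators}

Recall that $\mu=\max\{\|\I A\|_2\mid\langle A,\I A\rangle=1\}$. This number has a second description. Over $\R$, we have $\|M\|_2=\frac12\max_J|\langle M,J\rangle|$ for $M\in\Skew(p)$, where $J=yx^\top-xy^\top$ and $x,y$ are orthonormal. Over $\C$ and $\HH$, we have $\|M\|_2=\max_J|\langle M,J\rangle|$, where $J=xix^*$ and $x$ is a unit vector. Setting $M=\I A$ and maximizing over $A$ first, we find
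\begin{equation}\label{eq:mu}
\mu^2=\tfrac14\max_J\langle J,\I J\rangle\quad(\F=\R),\qquad\qquad\mu^2=\max_J\langle J,\I J\rangle\quad(\F=\C,\HH).
\end{equation}

\begin{theorem}\label{thm:general}
Let $\I$ be any inertia operator, and let $\beta\coloneqq\min\{1,\lambda_{\min}(\I)\}$. Then
\[
\min\Bigl\{\tau_\beta,\frac{\pi\beta}{\mu}\Bigr\}\le\inj\bigl(\St_\I(n,p;\F)\bigr)\le\frac{\pi}{\max\{1,\mu\}}.
\]
In particular, if $\I\succeq\Id$, then $\inj(\St_\I(n,p;\F))=\pi/\max\{1,\mu\}$.
\end{theorem}

\begin{proof}
Let $\|\Delta\|_\I\le r\coloneqq\min\{\tau_\beta,\pi\beta/\mu\}$ and $M=\I A$. Then
\[
\frac{\|M\|_2^2}{\pi^2\beta^2}+\frac{\|B\|_2^2}{\tau_\beta^2}\le\frac{\langle A,\I A\rangle+\|B\|_\Fr^2}{r^2}\le1.
\]
So Corollary~\ref{cor:ellipsoid} gives the lower bound.

For $A=0$ and $B=2\pi e_1e_1^*$, we have $k\equiv I_p$, and the geodesic is closed of length $2\pi$. Hence the injectivity radius is at most $\pi$.

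Next, choose $A$ with $\langle A,\I A\rangle=1$ and $\|M\|_2=\mu$, where $M=\I A$. Choose a unit vector $x$ with $|M|x=\mu x$, and put $C=e_1x^*\in\F^{(n-p)\times p}$. The solution $k$ of \eqref{eq:k} does not depend on $B$. Differentiating the matrix exponential in \eqref{eq:V} thus gives
\[
\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\Exp\left(t\begin{bmatrix}A\\\varepsilon C\end{bmatrix}\right)=\begin{bmatrix}0\\C\int_0^te^{2sM}\dd s\end{bmatrix}e^{-tM}k(t)=\frac{\sin(\mu t)}{\mu}\begin{bmatrix}0\\C\end{bmatrix}k(t).
\]
In the last step, we used $\int_{-t/2}^{t/2}e^{2sM}\dd s=\int_{-t/2}^{t/2}\cos(2s|M|)\dd s$. The derivative vanishes at $t=\pi/\mu$. By (C2), the unit vector $\col A0$ has cut time at most $\pi/\mu$. This proves the upper bound. For $\beta=1$, the two bounds agree.
\end{proof}

The exact formula holds on a set with nonempty interior in the space of all inertia operators. For every other $\I$, the bounds differ by a factor of at most $1/\beta$, because $\tau_\beta\ge\pi\beta$.

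\begin{remark}
We evaluate \eqref{eq:mu} in three cases.
\begin{enumerate}
\item[(i)] Over $\C$, let $\I A=\beta A+\kappa(\tr A)I_p$ with $\beta\ge1$ and $\beta+p\kappa\ge1$. The injectivity radius is $\pi/\sqrt{\beta+\kappa}$.
\item[(ii)] Over $\R$ with $p=3$, every skew-symmetric matrix is a multiple of some $J$. For all $\I\succeq\Id$, the injectivity radius is $\pi\min\{1,\sqrt{2/\lambda_{\max}(\I)}\}$.
\item[(iii)] Over $\R$, the $\beta$-metric with $\beta\ge1$ has $\mu^2=\beta/2$ and injectivity radius $\pi\min\{1,\sqrt{2/\beta}\}$. The value $\pi$ conjectured in \cite{AM} for $\beta>1$ is therefore correct if and only if $\beta\le2$.
\end{enumerate}
\end{remark}

\end{document}
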